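# Small-Step Limits of an Iterative Algorithm for Bounded Maximal Monotone Mappings in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. The algorithm $x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)\big)$ is the case $g=0$ of the Euler scheme for $\frac{d}{dt}Jx+Ax+\theta(t)(Jx-Jx_1)\ni g(t)$. We determine the spaces $E$ in which, for every bounded maximal monotone $A$, every $x_1$ and all continuous $\theta\ge0$ and $g$, the scheme has norm convergent subsequences on bounded time intervals as the steps tend to zero. They are exactly the spaces in which $\lim\|x+y_k\|$, for a weakly null sequence $(y_k)$, depends only on $x$ and $\lim\|y_k\|$. They are also exactly the spaces in which all these equations have nonempty compact solution sets. No compactness is assumed of $A$ or $J$. The condition holds in $\ell_p$, and for $p\ne2$ it fails for every equivalent norm on $L_p[0,1]$ and $W^{m,p}$. Solutions are unique for all such data if and only if $E$ is a Hilbert space. The necessity statements use the forcing term $g$.

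**Mathematics Subject Classification:** 47H05, 47J25, 47J35, 46B20, 46C15

**Keywords:** Maximal monotone mapping, duality mapping, Euler scheme, doubly nonlinear equation, weakly null sequence

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. A mapping $A:E\to2^{E^*}$ is *monotone* if $\langle a-b,x-y\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$. It is *maximal monotone* if it also has no proper monotone extension. We call $A$ *bounded* if its values are nonempty and it maps bounded sets to bounded sets.

In a Hilbert space, the zeros of $A$ are the equilibria of the equation $x'+Ax\ni0$. This equation is well posed, also with a forcing term [3]. The proximal point algorithm is its implicit Euler scheme, and Bruck's iteration [4] is the explicit scheme for a regularized version. In a Banach space with normalized duality mapping $J$, Bruck's iteration becomes

$$x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)\big),\qquad n\ge1.\tag{1.1}$$

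Iterations of this type were studied by Alber and Ryazantseva [1], Chidume and Idu [6], and Mendy, Sene and Djitte [17]. Our starting point is the following result.

**Theorem 1.1** (Camara, Sene and Djitte [5]) *Let $E$ be uniformly convex and uniformly smooth, and let $A:E\to E^*$ be bounded and maximal monotone with a zero. Suppose that $\theta_n\to0$ and $\sum\lambda_n\theta_n=\infty$. Suppose also that the steps $\lambda_n$ and the relative decrements of $\theta_n$ satisfy the smallness conditions of [5, Theorem 3.2], which involve the modulus of convexity. Then (1.1) converges strongly to a zero of $A$.*

This theorem requires small steps, and it treats Hilbert spaces, $\ell_p$, $L_p$ and $W^{m,p}$ alike. We ask in which of the spaces it covers the algorithm still approximates an evolution as the steps shrink. Allowing a right-hand side, the limit equation is

$$\frac{d}{dt}Jx(t)+Ax(t)+\theta(t)\big(Jx(t)-Jx_1\big)\ni g(t),\qquad x(0)=x_1.\tag{1.2}$$

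Equations of this kind define the continuous regularization method of [1] and the mirror flow of Nemirovski and Yudin [19].

The Crandall–Liggett theorem [8] does not apply to (1.2), because $AJ^{-1}$ need not be accretive. The classical existence theory for doubly nonlinear equations, due to Grange and Mignot [10], DiBenedetto and Showalter [9], and Alt and Luckhaus [2], relies on a compact operator or a compact embedding. Neither is available here. The paper [9] also gives examples of nonuniqueness. Recently Shimoyama [20] constructed mirror flows in Banach spaces by the implicit scheme, under structural hypotheses on the functionals. We know of no earlier necessary and sufficient condition on the space.

Our purpose is to give such conditions for uniformly convex and uniformly smooth $E$, bounded maximal monotone $A$, and continuous $\theta\ge0$ and $g$. We call $E$ *asymptotically isotropic* if

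$$\|x+y_k\|-\|x+z_k\|\to0\quad\text{whenever } x\in E,\ \ y_k\rightharpoonup0,\ \ z_k\rightharpoonup0,\ \ \lim\|y_k\|=\lim\|z_k\|.\tag{1.3}$$

We prove three things.

- On bounded time intervals, Euler polygons with vanishing steps are relatively compact for all data if and only if (1.3) holds. Equivalently, (1.2) has a nonempty compact set of solutions for all data (Corollary 3.3).
- Solutions are unique for all data if and only if $E$ is a Hilbert space (Theorem 3.4).
- Condition (1.3) holds in $\ell_p$. For $p\neq2$ it fails in $L_p[0,1]$ and $W^{m,p}$ under every equivalent norm (Section 4).

The counterexamples use a time-independent mapping $A$ and a nonzero forcing term $g$.

Condition (1.3) is related to Milman's asymptotic moduli [18], Lim's condition (L) [13] and Kalton's property (M) [11]. For sufficiency we follow a defect of compactness in time, an idea familiar from compressible fluids [16]. For necessity we use a form of parametric resonance: two weakly null sequences violating (1.3) produce a cycle that amplifies this defect.

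## 2 Preliminaries

Unless stated otherwise, $E$ is a uniformly convex and uniformly smooth real Banach space. We use the following standard facts [1]. The mapping $J:E\to E^*$ is a homogeneous bijection. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets, and $J^{-1}$ is the derivative of $h(u)=\frac12\|u\|^2$ on $E^*$. For all $R,s>0$,

$$\inf\big\{\langle u-v,J^{-1}u-J^{-1}v\rangle:\ \|u\|,\|v\|\le R,\ \|u-v\|\ge s\big\}>0.\tag{2.1}$$

Let $D(y,x)=\frac12\|y\|^2-\langle Jx,y\rangle+\frac12\|x\|^2$, which is one half of Alber's functional. Then

$$\tfrac12(\|x\|-\|y\|)^2\le D(y,x)\le\langle Jx-Jy,x-y\rangle.$$

If $u=Jx$ is a Lipschitz function of $t$, then

$$\frac{d}{dt}D(y,x(t))=\langle u'(t),x(t)-y\rangle\quad\text{a.e.}\tag{2.2}$$

**Lemma 2.1** (Kamimura and Takahashi [12]) *If $(x_n)$ and $(y_n)$ are bounded and $D(y_n,x_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.2** ([17]; see [5, Lemma 2.9]) *Let $A:E\to E^*$ be maximal monotone with a zero, let $x_1\in E$, and let $\eta_n\in(0,1)$ tend to $0$. There are $y_n$ with $Ay_n+\eta_n(Jy_n-Jx_1)=0$, and $(y_n)$ converges strongly to a zero of $A$.*

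**Lemma 2.3** *$E$ is asymptotically isotropic if and only if $E^*$ is.*

**Proof.** By reflexivity, one implication suffices. Suppose that $E$ satisfies (1.3) and $E^*$ does not. After scaling and passing to a subsequence, there are $v\in E^*$ and weakly null unit sequences $(w_k)$, $(w_k')$ with
$$\alpha=\lim\|v+w_k\|>\lim\|v+w_k'\|=\beta.$$
Along a further subsequence, write the unit vectors norming $v+w_k$ and $w_k'$ as $x+y_k$ and $x'+z_k$ respectively, where $y_k,z_k\rightharpoonup0$ and $\|y_k\|\to\rho$. Then $\alpha\le\langle v,x\rangle+\rho$ and $\langle w_k',z_k\rangle\to1$.

By (1.3), $\|x'-z_k\|\to1$. Since $2\|z_k\|\le\|x'+z_k\|+\|x'-z_k\|$, it follows that $\|z_k\|\to1$. By (1.3) again, $\|x+\rho z_k\|\to1$. Hence
$$\beta\ge\lim\langle v+w_k',x+\rho z_k\rangle=\langle v,x\rangle+\rho\ge\alpha,$$
a contradiction. □

**Lemma 2.4** *Let $K$ be a compact metric space and let $X_n:K\to E$ be uniformly bounded and equicontinuous.*

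*(i) A subsequence converges weakly at each point to a map $X$ with the same modulus of continuity. Along it, $\langle c,X_n\rangle\to\langle c,X\rangle$ uniformly for every $c\in E^*$.*

*(ii) If $c_n\rightharpoonup0$ in $E^*$ and $\eta>0$, there is an infinite set $I$ such that $\sup_K|\langle c_l,X_n\rangle|\le\eta$ for all distinct $l,n\in I$.*

**Proof.** Part (i) follows from reflexivity and a diagonal argument on a countable dense subset of $K$.

For (ii), take the subsequence from (i). Since $c_n\to0$ uniformly on compact sets, we may assume that $\sup_K|\langle c_l,X\rangle|\le\eta/2$ for all $l$. Choose the elements of $I$ one at a time. Take each new index $n$ so large that $\sup_K|\langle c_l,X_n-X\rangle|\le\eta/2$ and $\sup_K|\langle c_n,X_l\rangle|\le\eta$ for all earlier indices $l$. □

The next lemma takes the place of a compact embedding.

**Lemma 2.5** *Let $E$ be asymptotically isotropic. Let $x^k:[0,T]\to E$ be uniformly bounded and equicontinuous, with $x^k(0)=x_1$ and $x^k(t)\rightharpoonup x(t)$ for every $t$. Suppose that for all $s<t$,*

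$$\limsup_k\big[D(x(s),x^k(t))-D(x(s),x^k(s))\big]\le(t-s)\big(\omega(t-s)+F(s)-F(t)\big),\tag{2.3}$$

*where $\omega\ge0$, $\omega(0+)=0$, and $F:[0,T]\to\mathbb R$ is nonincreasing. Then a subsequence converges to $x$ uniformly in norm.*

**Proof.** Put $u^k=Jx^k$. By Lemma 2.4(i), applied in $E^*$, and the Arzelà–Ascoli theorem, we may assume that
$$u^k(t)\rightharpoonup u(t)\quad\text{and}\quad\|u^k(t)-u(t)\|\to\delta(t)\quad\text{for all }t,$$
where $\delta$ is continuous and $\delta(0)=0$. By equicontinuity it suffices to prove that $\delta\equiv0$.

Fix $\alpha>0$, and let $s<t$ satisfy $\delta(t)\ge\delta(s)\ge\alpha$. The sequence $w_k=(u^k(s)-u(s))/\delta(s)$ is weakly null and $\|w_k\|\to1$. By (2.1),
$$\liminf\langle w_k,x^k(s)\rangle=\liminf\langle w_k,J^{-1}u^k(s)-J^{-1}u(s)\rangle\ge\kappa>0,$$
where $\kappa$ depends only on $\alpha$ and the uniform bound. Lemma 2.3 and the convexity of $h$ give
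$$\begin{aligned}h(u^k(t))&=h\big(u(t)+\delta(t)w_k\big)+o(1)\\&\ge h(u^k(s))+\big\langle u(t)-u(s)+(\delta(t)-\delta(s))w_k,\ x^k(s)\big\rangle+o(1).\end{aligned}$$
The bracket in (2.3) equals $h(u^k(t))-h(u^k(s))-\langle u^k(t)-u^k(s),x(s)\rangle$. Therefore

$$\kappa\big(\delta(t)-\delta(s)\big)\le(t-s)\big(\omega(t-s)+F(s)-F(t)\big).\tag{2.4}$$

This inequality is trivial when $\delta(t)<\delta(s)$.

If $\delta\not\equiv0$, then for some $\alpha>0$ there is an interval on which $\delta\ge\alpha$ and across which $\delta$ rises from $\alpha$ to $2\alpha$. Sum (2.4) over a uniform partition of this interval with step $\lambda$. We obtain $\kappa\alpha\le T\omega(\lambda)+\lambda(F(0)-F(T))$, which is false for small $\lambda$. □

The last two lemmas are used in the counterexamples.

**Lemma 2.6** *Let $N:\mathbb R^2\to\mathbb R$ be convex and $C^1$, with $\nabla N(y)\cdot y>0$ for $y\ne0$. Let $y,y'\neq0$ and $N(y)>N(y')$. There is a polygonal path from $y$ to $y'$ in $\mathbb R^2\setminus\{0\}$ such that the derivative of $N$ along each closed edge is strictly negative.*

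**Proof.** The map $y\mapsto(N(y),y/|y|)$ is a $C^1$ diffeomorphism of $\mathbb R^2\setminus\{0\}$ onto $(N(0),\infty)\times S^1$. Hence a $C^1$ curve joins $y$ to $y'$ along which $N$ has strictly negative derivative. Any sufficiently fine inscribed polygon has the required property. □

**Lemma 2.7** *Let $A:E\to E^*$ be continuous and positively homogeneous of degree $\gamma\in(0,1)$. Let $\Lambda>1$, and let $g\in C([0,\tau];E^*)$ vanish at $0$ and $\tau$. There are $T>0$ and $\tilde g\in C([0,T];E^*)$ with the following property. If*
$$u'+AJ^{-1}u=g\ \text{ on }[0,\tau],\qquad u(\tau)=\Lambda u(0),$$
*then $\tilde u'+AJ^{-1}\tilde u=\tilde g$ has a $C^1$ solution on $[0,T]$ with $\tilde u(0)=0$ and $\tilde u(T)=u(\tau)$.*

**Proof.** Put $q=\Lambda^{\gamma-1}<1$, $T=\tau/(1-q)$ and $I_j=[q^{j+1}T,q^jT]$ for $j\ge0$. For $t=q^{j+1}T+q^js\in I_j$, where $0\le s\le\tau$, set

$$\tilde u(t)=\Lambda^{-j}u(s),\qquad\tilde g(t)=\Lambda^{-\gamma j}g(s).\tag{2.5}$$

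The pieces agree at common endpoints and satisfy the equation by homogeneity. Finally, $\tilde u$, $\tilde u'$ and $\tilde g$ tend to $0$ as $t\to0$. □

## 3 Main results

By *data* we mean a number $T>0$, a point $x_1\in E$, a bounded maximal monotone mapping $A:E\to2^{E^*}$, and continuous functions $\theta:[0,T]\to[0,\infty)$ and $g:[0,T]\to E^*$. A *solution* is a curve $x$ such that $Jx$ is Lipschitz and (1.2) holds almost everywhere on $[0,T]$.

Given nodes $0=t_1<t_2<\dots<t_N=T$, put $\lambda_n=t_{n+1}-t_n$ and consider

$$Jx_{n+1}=Jx_n-\lambda_n\big(a_n+\theta(t_n)(Jx_n-Jx_1)-g(t_n)+r_n\big),\qquad a_n\in Ax_n.\tag{3.1}$$

Let $u$ be the piecewise affine function with $u(t_n)=Jx_n$. We call $J^{-1}u$ an *$\varepsilon$-polygon* if $\lambda_n\le\varepsilon$ and $\|r_n\|\le\varepsilon$ for all $n$. It is *exact* if all the errors $r_n$ vanish. Exact polygons with $g=0$ are the runs of (1.1).

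**Theorem 3.1** *Let $E$ be uniformly convex, uniformly smooth and asymptotically isotropic, and fix any data. Every sequence of $\varepsilon_k$-polygons with $\varepsilon_k\to0$ has a subsequence converging in $C([0,T];E)$ to a solution. The set of solutions is nonempty and compact in $C([0,T];E)$.*

**Proof.** *Step 1: bounds.* Fix $b_0\in A0$ and put
$$C_0=\|b_0\|+\max_t\big(\theta(t)\|x_1\|+\|g(t)\|\big)+1,\qquad R=\|x_1\|+2+(C_0+1)T.$$
Consider an $\varepsilon$-polygon $x=J^{-1}u$ with $\varepsilon\le1$. Monotonicity gives $\langle u',x_n\rangle\le C_0\|x_n\|$ on $(t_n,t_{n+1})$. As long as $\|u\|\le R$, we have $\|u'\|\le M$, where $M$ depends only on the data. For small $\varepsilon$, the uniform continuity of $J^{-1}$ then gives
$$\langle u',x\rangle\le C_0\|x\|+(C_0+M)\|x-x_n\|\le C_0\|x\|+1.$$
Thus $(1+\|u\|^2)^{1/2}$ grows at rate at most $C_0+1$, and $\|u\|$ never reaches $R$. The same bounds hold for solutions.

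*Step 2: compactness.* Let $x^k=J^{-1}u^k$ be a sequence of $\varepsilon_k$-polygons, or a sequence of solutions. In both cases there are $z^k(t)$ and $a^k(t)\in Az^k(t)$ such that

$$z^k-x^k\to0,\qquad(u^k)'+a^k+\theta(u^k-Jx_1)-g\to0\quad\text{in }L_\infty.\tag{3.2}$$

By Lemma 2.4(i), we may assume that $x^k(t)\rightharpoonup x(t)$ for all $t$, with $x$ continuous. Fix $t$ outside a null set and take $b\in Ax(t)$. At this time,
$$\langle a^k,z^k-x\rangle\ge\langle b,z^k-x\rangle\to0,\qquad\langle u^k,x^k-x\rangle\ge\langle Jx,x^k-x\rangle\to0.$$
Together with (3.2), these inequalities give $\limsup_k\langle(u^k)'(t),x^k(t)-x(t)\rangle\le0$. By (2.2) and Fatou's lemma,
$$\limsup_k\big[D(x(s),x^k(t))-D(x(s),x^k(s))\big]\le M\int_s^t\|x(\tau)-x(s)\|\,d\tau.$$
Lemma 2.5 applies with $F=0$. So a subsequence converges uniformly to $x$.

*Step 3: the limit is a solution.* We may assume that $a^k\rightharpoonup a$ in $L_2(0,T;E^*)$. By (3.2), $(Jx)'+a+\theta(Jx-Jx_1)=g$. For $b\in Ay$ and $s<t$, monotonicity gives in the limit
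$$\int_s^t\langle a(\tau)-b,x(\tau)-y\rangle\,d\tau\ge0.$$
By maximality, $a(t)\in Ax(t)$ at every Lebesgue point $t$ of $a$. Since exact polygons exist for every partition, all the assertions follow. □

The converse holds already for gradients of convex functions.

**Theorem 3.2** *Let $E$ be uniformly convex and uniformly smooth, but not asymptotically isotropic. There are a convex $C^1$ function $f$, with gradient bounded on bounded sets, and $T>0$, such that the following hold for $A=\nabla f$, $\theta=0$ and $x_1=0$.*

*(i) For some continuous $g$ there are solutions $x^k$ such that $(x^k(T))$ has no norm convergent subsequence.*

*(ii) For some continuous $g$ there are exact $\varepsilon_k$-polygons $x^k$, with $\varepsilon_k\to0$, such that $(x^k(T))$ has no norm convergent subsequence.*

**Proof.** We pass to subsequences in $k$, and discard finitely many $k$, without changing notation.

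*Step 1: an amplifying cycle.* By Lemma 2.3 there are $b\in E^*$ and weakly null unit sequences $(e_k)$, $(e_k')$ in $E^*$ with
$$\lim\|b+e_k\|>\lim\|b+e_k'\|.$$
Replacing $(e_k')$ by a subsequence, we may assume that $\langle e_k',J^{-1}e_k\rangle\to0$. Define
$$Q_k:\mathbb R^2\to E^*,\quad Q_ky=y_1e_k+y_2e_k',\qquad P_k=Q_k^*:E\to\mathbb R^2.$$
We have $\|Q_ky\|\ge|y_1|-o(1)|y_2|$ and $\|Q_ky\|\ge|y_2|-|y_1|$, so $\|Q_ky\|\ge|y|/4$. Also $P_k\to0$ uniformly on compact sets. By (2.1), every compact set $K\subset E^*\times(\mathbb R^2\setminus\{0\})$ therefore satisfies

$$\liminf_k\ \min_{(v,y)\in K}\ y\cdot P_kJ^{-1}(v+Q_ky)>0.\tag{3.3}$$

For $\sigma\in\{0,1\}$, the function $y\mapsto h(\sigma b+Q_ky)$ has gradient $P_kJ^{-1}(\sigma b+Q_ky)$. These gradients are locally bounded and equicontinuous. We may therefore assume that the functions converge locally in $C^1$ to a convex function $N_\sigma$. By (3.3), Lemma 2.6 applies to $N_0$ and $N_1$.

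Choose $\Lambda>1$ with $N_1(1,0)>N_1(0,\Lambda^2)$. Note that $N_0(0,\Lambda^2)=\Lambda^4/2>N_0(\Lambda,0)$. Join $(1,0)$ to $(0,\Lambda^2)$ by a path descending for $N_1$, and continue to $(\Lambda,0)$ by a path descending for $N_0$.

This gives vertices $y^0=(1,0),y^1,\dots,y^m=\Lambda y^0$, labels $\sigma_1,\dots,\sigma_m\in\{0,1\}$ and a number $\mu>0$ with the following property. Put $d_i=y^{i-1}-y^i$ and $Y_i=[y^{i-1},y^i]$. Then $0\notin Y_i$, and
$$d_i\cdot P_kJ^{-1}(\sigma_ib+Q_ky)\ge2\mu\qquad\text{for all }y\in Y_i\text{ and all }k.$$

*Step 2: marking the edges.* We now attach a functional $c_i$ to each edge, so that a time-independent function can tell the edges apart.

Choose $s>0$ so small that the last inequality holds with $\mu$ in place of $2\mu$ when any vector of norm at most $s$ is added to $\sigma_ib$. By (2.1) there is $\nu>0$ such that
$$\big\langle c,\ J^{-1}(\sigma b+sc+Q_ky)-J^{-1}(\sigma b+Q_ky)\big\rangle\ge3\nu$$
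for all unit vectors $c$, all $k$, and all $(\sigma,y)\in\{0,1\}\times\bigcup Y_i$.

Fix a weakly null unit sequence $(c^n)_{n\ge1}$ in $E^*$ and put $c^0=0$. By Lemma 2.4(i) and a diagonal argument, we may assume for each $n\ge0$ that $J^{-1}(\sigma b+sc^n+Q_ky)$ converges as $k\to\infty$, in the sense of that lemma, to some $Z_n(\sigma,y)$. The maps $Z_n$ are uniformly bounded and equicontinuous. By Lemma 2.4(ii), there are distinct large indices $n_1,\dots,n_m$ with
$$|\langle c^{n_j},Z_{n_i}\rangle|\le\nu/2\quad(i\ne j),\qquad|\langle c^{n_i},Z_0\rangle|\le\nu/2.$$
Put $c_i=c^{n_i}$ and $v_i=\sigma_ib+sc_i$. For large $k$, every point $x$ of the set $B_{ik}=J^{-1}(v_i+Q_kY_i)$ satisfies

$$d_i\cdot P_kx\ge\mu,\qquad\langle c_i,x\rangle\ge2\nu,\qquad\langle c_j,x\rangle\le\nu\quad(j\ne i).\tag{3.4}$$

*Step 3: a sublinear function.* Put
$$K=\{(\tau v_i,y):\ 1\le i\le m,\ 0\le\tau\le1,\ y\in Y_i\},\qquad B_k=\{J^{-1}(v+Q_ky):(v,y)\in K\}.$$
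The sets $B_k$ are uniformly bounded, and $B_{ik}\subset B_k$. By (3.3) there are constants $0<\alpha_0\le\alpha_1$ with $\alpha_0\le|P_kx|\le\alpha_1$ on $B_k$.

Let $\rho=\mu/(2\alpha_1)$ and $q_i(\xi)=\max\{d_i\cdot\xi,\rho|\xi|\}$. Choose $C_1$ with $q_i(\xi)\le C_1|\xi|$ for all $i$. Applying Lemma 2.4(ii) to $(e_k)$ and then to $(e_k')$, we may assume that
$$C_1|P_lx|\le\rho\alpha_0/2\qquad\text{for }x\in B_k\text{ and }l\ne k.$$
Choose $L$ with $L\nu\ge C_1\alpha_1+1$, and define
$$G(x)=\max\Big\{0,\ \sup_{i,l}\big(L\langle c_i,x\rangle+q_i(P_lx)\big)\Big\}.$$
This function is sublinear, and the terms in the supremum have a common Lipschitz constant.

On $B_k$, the term $(i,k)$ exceeds each term $(i,l)$ with $l\neq k$ by at least $\rho\alpha_0/2$. On $B_{ik}$, by (3.4), the term $(i,k)$ is at least $2$ and exceeds each term $(j,k)$ with $j\ne i$ by at least $1$. On $B_{ik}$ we also have $d_i\cdot P_kx\ge\rho|P_kx|+\mu/2$. Hence there is $r>0$, independent of $k$, with two properties:

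(P1) At distance less than $r$ from $B_k$, all subgradients of $G$ lie in the finite-dimensional space $V_k=\operatorname{span}\{c_1,\dots,c_m,e_k,e_k'\}$.

(P2) At distance less than $r$ from $B_{ik}$, we have $G(x)=\langle Lc_i+Q_kd_i,x\rangle\ge1$.

*Step 4: smoothing.* For $\Gamma>0$ and $\gamma\in(0,1)$ put
$$S(x)=\min_{z\in E}\big(G(z)^2+\Gamma^2\|x-z\|^2\big)^{1/2},\qquad f=\frac{S^{1+\gamma}}{1+\gamma}.$$
Then $S$ is sublinear and $0\le S\le G$. The function $S^2/2$ is a Moreau envelope, so it is $C^1$. If $z$ is the minimizer, its gradient at $x$ is $\Gamma^2J(x-z)=G(z)a$ for some $a\in\partial G(z)$. It follows that $S(x)^2=G(z)^2(1+\|a\|^2/\Gamma^2)$. Consequently $f$ is convex and $C^1$, and

$$\nabla f(x)=S(x)^\gamma\big(1+\|a\|^2/\Gamma^2\big)^{-1/2}a,\qquad G(z)\le S(x)\le G(x),\qquad\|x-z\|\le G(x)/\Gamma.\tag{3.5}$$

The mapping $\nabla f$ is bounded, maximal monotone and positively homogeneous of degree $\gamma$.

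Choose $r_0\in(0,1/4]$ such that $\|J^{-1}(Jx+\zeta)-x\|<r/2$ whenever $x\in\bigcup B_k$ and $\|\zeta\|\le r_0$. Let $\eta\in(0,1/2)$. By (P1), (P2) and (3.5), we can take $\Gamma$ large and $\gamma$ small so that, for all $k$ and all $\|\zeta\|\le r_0$,

$$\begin{aligned}&\nabla f(J^{-1}(Jx+\zeta))\in V_k\ \text{ and has norm at most }C_2&&(x\in B_k),\\&\|\nabla f(J^{-1}(Jx+\zeta))-Lc_i-Q_kd_i\|\le\eta&&(x\in B_{ik}).\end{aligned}\tag{3.6}$$

The constant $C_2$ does not depend on $k$, $\eta$, $\Gamma$ or $\gamma$.

*Step 5: proof of (i).* Let $\chi:[0,m]\to[0,1]$ be $C^1$, vanish near the integers, and equal $1$ on each interval $[i-1+\eta,i-\eta]$. Let $y(t)$ be piecewise affine with $y(i)=y^i$. On $[i-1,i]$ put
$$\bar u_k(t)=\chi(t)v_i+Q_ky(t),\qquad g(t)=\chi'(t)v_i+\chi(t)Lc_i.$$
The function $g$ is continuous, vanishes at $0$ and $m$, and does not depend on $k$. Also $\bar u_k(0)=e_k$ and $\bar u_k(m)=\Lambda e_k$.

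For $u=\bar u_k+\zeta$, the equation $u'+\nabla f(J^{-1}u)=g$ becomes $\zeta'=\Psi_k(t,\zeta)$, where
$$\Psi_k(t,\zeta)=\chi(t)Lc_i+Q_kd_i-\nabla f\big(J^{-1}(\bar u_k(t)+\zeta)\big),\qquad i-1\le t<i.$$
By (3.6), if $\|\zeta\|\le r_0$ then $\Psi_k(t,\zeta)\in V_k$ and $\|\Psi_k(t,\zeta)\|\le\beta(t)$. Here the step function $\beta$ equals $\eta$ on the intervals $[i-1+\eta,i-\eta]$, and elsewhere equals a constant independent of $\eta$ and $k$. Fix $\eta$ so small that
$$\int_0^m\beta\,dt\le\eta_0:=\tfrac13(1-\Lambda^{-1})r_0.$$

The map
$$\zeta\longmapsto\Big(t\mapsto\frac1{\Lambda-1}\int_0^m\Psi_k(\tau,\zeta(\tau))\,d\tau+\int_0^t\Psi_k(\tau,\zeta(\tau))\,d\tau\Big)$$
is a continuous compact self-map of the closed ball of radius $r_0$ in $C([0,m];V_k)$. By Schauder's theorem it has a fixed point $\zeta_k$, and this satisfies $\zeta_k(m)=\Lambda\zeta_k(0)$. Thus $u_k=\bar u_k+\zeta_k$ solves the equation and $u_k(m)=\Lambda u_k(0)$.

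Lemma 2.7 now gives solutions $x^k$ on $[0,T]$, all starting from $0$ and with the same forcing term, such that

$$\|Jx^k(T)-\Lambda e_k\|\le1/4.\tag{3.7}$$

A norm cluster point of $(Jx^k(T))$ would have norm at most $1/4$, because $e_k\rightharpoonup0$. It would also have norm at least $3/4$, because $\|e_k\|=1$. This proves (i).

*Step 6: proof of (ii).* Number the remaining indices $k=1,2,\dots$. Choose uniformly bounded continuous functions $\pi_k:[0,m]\to E^*$, vanishing at the endpoints, with
$$\int_0^m\|\pi_k\|\,dt\le\eta_0,\qquad(g+\pi_k)(m/2)=2\Lambda e_k/m.$$
Put $\pi_0=0$. Define $\tilde g$ by (2.5), using $g+\pi_j$ in place of $g$ on $I_j$. Then $\tilde g$ is continuous and $\tilde g(0)=0$.

Consider an exact polygon $J^{-1}u$ on $[0,m]$ with forcing term $g+\pi_j$, and put $\zeta=u-\bar u_k$. As long as $\|\zeta(t_n)\|\le r_0$, the next increment of $\zeta$ has norm at most
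$$\lambda_n\big(\beta(t_n)+\|\pi_j(t_n)\|\big)+\big\|\bar u_k(t_{n+1})-\bar u_k(t_n)-\lambda_n\bar u_k'(t_n+)\big\|.$$
For a sufficiently fine partition, these bounds sum to at most $3\eta_0$. By induction on $n$,

$$\|u(0)-e_k\|\le r_0/\Lambda\quad\Longrightarrow\quad\|u(m)-\Lambda e_k\|\le r_0.\tag{3.8}$$

We now define the $k$-th polygon on $[0,T]$. Its first step goes from time $0$ to the midpoint of $I_k$. The iterate stays at $0$, since $\tilde g(0)=\nabla f(0)=0$. Its second step goes to the right endpoint of $I_k$, where the dual iterate equals $\Lambda^{1-k}e_k$.

The Euler scheme is invariant under the scaling (2.5). We can therefore apply (3.8) successively on $I_{k-1},\dots,I_0$, using sufficiently fine partitions of mesh at most $1/k$. The resulting polygon satisfies (3.7), and its mesh is at most $\max\{q^kT,1/k\}$. This proves (ii). □

Theorems 3.1 and 3.2 together give the characterization.

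**Corollary 3.3** *For a uniformly convex and uniformly smooth real Banach space $E$, the following are equivalent.*

*(a) $E$ is asymptotically isotropic.*

*(b) For all data, every sequence of $\varepsilon_k$-polygons with $\varepsilon_k\to0$ has a subsequence converging uniformly to a solution.*

*(c) For all data, every sequence of exact $\varepsilon_k$-polygons with $\varepsilon_k\to0$ has a subsequence converging in norm at time $T$.*

*(d) For all data, the set of solutions is nonempty and compact in $C([0,T];E)$.*

We next determine when the passage to a subsequence can be avoided.

**Theorem 3.4** *For a uniformly convex and uniformly smooth real Banach space $E$, the following are equivalent.*

*(a) The norm of $E$ comes from an inner product.*

*(b) For all data, every sequence of $\varepsilon_k$-polygons with $\varepsilon_k\to0$, not necessarily exact, converges uniformly.*

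*(c) For all data, there is at most one solution.*

*If (a) fails, then (b) and (c) fail for some $g$ with $\theta=0$, $x_1=0$ and a continuous single-valued $A$ of two-dimensional range.*

**Proof.** In a Hilbert space, monotonicity makes the distance between two solutions nonincreasing, which gives (c). Hilbert spaces satisfy (1.3), so (b) follows from Theorem 3.1.

Suppose that (a) fails. It suffices to find two solutions, with $A$ continuous and $Jx$ of class $C^1$. Indeed, fine interpolants of such solutions are $\varepsilon$-polygons, and alternating between them violates (b).

*Step 1: choice of a plane.* Assume first that $J^{-1}(v+w)-J^{-1}v\in\mathbb RJ^{-1}w$ for all $v,w$. For independent $v,w$, the vectors $J^{-1}v$ and $J^{-1}w$ are independent, and
$$J^{-1}(v+w)=J^{-1}v+\alpha J^{-1}w=\beta J^{-1}v+J^{-1}w$$
forces $\alpha=\beta=1$. Then $J^{-1}$ is linear, and $\|v\|^2=\langle v,J^{-1}v\rangle$ obeys the parallelogram law. This contradicts the failure of (a).

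Hence there are $v_0$ and a unit vector $w_0$ such that $z=J^{-1}(v_0+w_0)-J^{-1}v_0\notin\mathbb RJ^{-1}w_0$. Choose $d\in E^*$ with $\langle d,J^{-1}w_0\rangle=0$ and $\langle d,z\rangle=1$. Identify $\mathbb R^2$ with $\mathbb C$, and put
$$Qy=y_1w_0+y_2d,\qquad P=Q^*,\qquad N(y)=h(Qy).$$
Then $Q$ is injective, $N(1)=\frac12$ and $\nabla N(1)=1$.

*Step 2: the mapping.* For $0\le\epsilon\le\frac12$ put $R_\epsilon(\xi)=(\epsilon+i)|\xi|^{-\epsilon}\xi$, with $R_\epsilon(0)=0$. At $\xi\ne0$, in radial and tangential components $(a,b)$, the quadratic form of its derivative is
$$\epsilon|\xi|^{-\epsilon}\big((1-\epsilon)a^2-ab+b^2\big)\ge0.$$
So $A=QR_\epsilon P$ is continuous, bounded and maximal monotone. It is positively homogeneous of degree $1-\epsilon$.

Given a $C^1$ curve $v$ in $E^*$, put $g=v'+AJ^{-1}v$. Then $v$ solves $u'+AJ^{-1}u=g$. So does $v+Qy$, provided that
$$y'=\Phi_\epsilon(v,y):=R_\epsilon(PJ^{-1}v)-R_\epsilon\big(PJ^{-1}(v+Qy)\big).$$
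The function $\Phi$ is jointly continuous in $(\epsilon,v,y)$, and $\nabla N(1)\cdot\Phi_0(v_0,1)=\langle d,z\rangle=1$.

*Step 3: a gain.* Choose $\rho,\epsilon_0>0$ such that $\nabla N(y)\cdot\Phi_\epsilon(v_0,y)\ge\frac12$ for $|y-1|\le\rho$ and $\epsilon\le\epsilon_0$. Let $C$ bound $|\Phi_\epsilon(v,y)|$ for these $y,\epsilon$ and for $v\in[0,v_0]$. Put $\tau_1=\rho/C$.

On $[0,\tau_1]$ take $v=\chi v_0$, where $\chi$ is $C^1$, has values in $[0,1]$ and vanishes near the endpoints. By Peano's theorem there is a solution with $y(0)=1$ that stays in $|y-1|\le\rho$. If $\chi=1$ outside a set of sufficiently small measure, then for every $\epsilon\le\epsilon_0$,

$$N(y(\tau_1))\ge\tfrac12+\tfrac14\tau_1.\tag{3.9}$$

*Step 4: return with small loss.* For $t\ge\tau_1$ take $v=0$. Then $y'=-R_\epsilon(\xi)$, where $\xi=\nabla N(y)$. There are $c_1,C_1>0$ with $\operatorname{Re}(\xi\bar y)=2N(y)\ge c_1|y|^2$ and $|\xi|\le C_1|y|$. For small $\epsilon$, and as long as $y\ne0$,
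$$(\arg y)'=-|\xi|^{-\epsilon}\,\frac{\operatorname{Re}(\xi\bar y)+\epsilon\operatorname{Im}(\xi\bar y)}{|y|^2}\le-\frac{c_1}2|\xi|^{-\epsilon},\qquad (N(y))'=-\epsilon|\xi|^{2-\epsilon}.$$
Hence $0\ge(\log N(y))'\ge C_2\epsilon\,(\arg y)'$, with $C_2$ independent of $\epsilon$.

The solution can therefore be continued until it meets the positive real axis at a finite time $\tau\ge\tau_1$, and $N(y(\tau))\ge e^{-2\pi C_2\epsilon}N(y(\tau_1))$. Fix $\epsilon>0$ small. By (3.9), $y(\tau)=\Lambda>1$.

Both $u=v$ and $u=v+Qy$ satisfy $u(\tau)=\Lambda u(0)$, and $g$ vanishes at $0$ and $\tau$. Lemma 2.7 gives two solutions starting from $0$ with the same forcing term. Their dual values at time $T$ are $0$ and $\Lambda w_0$. □

## 4 Applications and examples

Our first application gives trajectories for the continuous form of (1.1). In Hilbert spaces, the convergence statement is due to Cominetti, Peypouquet and Sorin [7].

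**Theorem 4.1** *Let $E$ be uniformly convex, uniformly smooth and asymptotically isotropic. Let $A:E\to E^*$ be bounded and maximal monotone with a zero. Let $\theta:[0,\infty)\to(0,\infty)$ be $C^1$ and nonincreasing, with $\theta(t)\to0$ and $\int_0^\infty\theta=\infty$. Then for every $x_1$, equation (1.2) with $g=0$ has a solution on $[0,\infty)$. Every such solution converges strongly to a zero of $A$.*

**Proof.** Existence follows from Theorem 3.1 on the intervals $[0,n]$ and a diagonal argument.

Let $y_n\to x^*$ be as in Lemma 2.2, and put $D_*(t)=D(x^*,x(t))$. By (2.2) and monotonicity,
$$D_*'\le-\theta D_*-\theta\langle Jx^*-Jx_1,x-x^*\rangle.$$
The right side is negative when $D_*$ is large, so $x$ is bounded.

Given $\varepsilon>0$, take $y=y_n$ and $\eta=\eta_n$ with $n$ so large that $m(t)=\langle Jy-Jx_1,x(t)-y\rangle$ differs from $\langle Jx^*-Jx_1,x(t)-x^*\rangle$ by at most $\varepsilon$ for all $t$. Monotonicity gives $\frac d{dt}D(y,x)\le(\eta-\theta)m$.

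For large $t$, the function $c=\theta/(\eta-\theta)$ is positive and nonincreasing, and it tends to $0$. So $V=D_*+cD(y,x)$ satisfies
$$V'\le-\theta D_*+\theta\varepsilon=-\theta\big(V-cD(y,x)-\varepsilon\big).$$
Hence $\limsup V\le\varepsilon$. Thus $D_*\to0$, and Lemma 2.1 gives $x(t)\to x^*$. □

For convex minimization, Lemma 2.5 also handles the proximal point algorithm. The function need not be finite or continuous, and its sublevel sets need not be compact.

**Theorem 4.2** *Let $E$ be uniformly convex, uniformly smooth and asymptotically isotropic. Let $f:E\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous and bounded below, with $f(x_1)<\infty$. For a sequence of partitions of $[0,T]$ with mesh tending to $0$, interpolate the iterates $x_{n+1}=(J+\lambda_n\partial f)^{-1}Jx_n$ as in Section 3. A subsequence of the interpolants converges uniformly to a curve $x$ such that*

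$$D(y,x(t))-D(y,x(s))\le\int_s^t\big(f(y)-f(x(\tau))\big)\,d\tau\qquad(y\in\operatorname{dom}f,\ s<t).\tag{4.1}$$

**Proof.** For $y\in\operatorname{dom}f$, convexity gives

$$D(y,x_{n+1})-D(y,x_n)\le\langle Jx_{n+1}-Jx_n,x_{n+1}-y\rangle\le\lambda_n\big(f(y)-f(x_{n+1})\big).\tag{4.2}$$

Taking $y=x_n$ shows that $f(x_n)$ is nonincreasing. Taking $y=x_j$ and summing gives
$$D(x_j,x_n)\le(t_n-t_j)\big(f(x_1)-\inf f\big)\qquad(j\le n).$$
So the iterates are uniformly bounded. By Lemma 2.1, and since the mesh tends to $0$, the interpolants $x^k$ are equicontinuous.

Let $z^k(0)=x_1$ and $z^k=x_{n+1}$ on $(t_n,t_{n+1}]$. Then $z^k-x^k\to0$ uniformly. By Lemma 2.4(i) and Helly's theorem, we may assume that $x^k(t)\rightharpoonup x(t)$ and $f(z^k(t))\to F(t)$ for all $t$, with $F$ nonincreasing. Weak lower semicontinuity gives $f(x(t))\le F(t)$. Summing (4.2), we get

$$\limsup_k\big[D(y,x^k(t))-D(y,x^k(s))\big]\le\int_s^t\big(f(y)-F(\tau)\big)\,d\tau.\tag{4.3}$$

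For $y=x(s)$, the right side is at most $(t-s)(F(s)-F(t))$. Lemma 2.5 gives uniform convergence along a subsequence. Then (4.3) implies (4.1). □

**Example 4.3** Suppose that a Banach space has a weakly sequentially continuous duality mapping for some gauge, and let $\Phi$ be the primitive of that gauge. By [14],

$$\limsup\Phi(\|x+y_k\|)=\Phi(\|x\|)+\limsup\Phi(\|y_k\|)\qquad\text{whenever }y_k\rightharpoonup0.\tag{4.4}$$

Applying this to subsequences gives (1.3). In particular $\ell_p$, $1<p<\infty$, is asymptotically isotropic. Condition (1.3) passes to closed subspaces, so by Lemma 2.3 it also holds in quotients of $\ell_p$.

The class covered by Theorem 3.1 is strictly larger, even up to isomorphism. Let $1<p<r<\infty$, and let $p_n$ alternate between $p$ and $r$. On finitely supported sequences define, by backward recursion,
$$\|x\|_{(n)}=\big(|x_n|^{p_n}+\|x\|_{(n+1)}^{p_n}\big)^{1/p_n},\qquad\|x\|=\|x\|_{(1)},$$
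where $\|x\|_{(n)}=0$ beyond the support of $x$. Norms nested in the opposite order appear in [11, 21].

The completion $X$ is a $p$-convex and $r$-concave lattice with both constants equal to one. It is therefore uniformly convex and uniformly smooth [15, proof of Theorem 1.f.1]. If $x$ has finite support and $y$ is supported to its right, then $\|x+y\|$ depends only on $x$ and $\|y\|$. By approximation, $X$ satisfies (1.3).

The odd and even unit vectors of $X$ span $\ell_p$ and $\ell_r$. If an equivalent norm satisfied (4.4), the iterated limit of $\|y_{k_1}+\dots+y_{k_n}\|$ would be $\Phi^{-1}(n\Phi(1))$ for every weakly null unit sequence. This quantity cannot be comparable to both $n^{1/p}$ and $n^{1/r}$. So no equivalent norm on $X$ has a weakly sequentially continuous duality mapping.

In the classical function spaces, no change of norm restores (1.3).

**Theorem 4.4** *Let $1<p<\infty$ and $p\ne2$. A Banach space containing an isomorphic copy of $\ell_p(\ell_2)$ is not asymptotically isotropic.*

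**Proof.** Assume (1.3). For $a\ge0$, the limit $\beta(x,a)=\lim\|x+w_l\|$ exists and is the same for all weakly null sequences with $\|w_l\|\to a$. It is $1$-Lipschitz in $a$.

Let $(e^j_k)_k$ be the unit vector basis of the $j$-th copy of $\ell_2$. For each $j$, along a subsequence of $k$, the functions $\beta(e^j_k,\cdot)$ converge locally uniformly to a $1$-Lipschitz function $\alpha_j$.

We claim that for any $j_1,\dots,j_n$ there is a weakly null sequence
$$s_l=e^{j_1}_{k_1(l)}+\dots+e^{j_n}_{k_n(l)},\qquad l\le k_1(l)<\dots<k_n(l),$$
with $\|s_l\|\to\alpha_{j_1}\circ\dots\circ\alpha_{j_n}(0)$. This follows by induction, starting from the empty sum. If $(s_l)$ is such a sequence for $j_2,\dots,j_n$, with limit norm $a$, then $\lim_l\|e^{j_1}_k+s_l\|=\beta(e^{j_1}_k,a)$. Letting $k\to\infty$ along the chosen subsequence and selecting $l$ diagonally completes the induction.

The numbers $\alpha_j(0)$ are bounded, so along a subsequence $\alpha_j\to\alpha$ locally uniformly. Let $j_1,\dots,j_n$ tend to infinity in this subsequence, and write $\alpha^n$ for the $n$-th iterate of $\alpha$. Taking the indices equal shows that $\alpha^n(0)$ is comparable to $n^{1/2}$. Taking them distinct shows that it is comparable to $n^{1/p}$. The constants do not depend on $n$, so $p=2$, a contradiction. □

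**Corollary 4.5** *Let $1<p<\infty$ and $p\ne2$.*

*(i) In $\ell_p$, statements (b)–(d) of Corollary 3.3 hold, but some data have more than one solution.*

*(ii) Let $E$ be $L_p[0,1]$, or $W^{m,p}(\Omega)$ for a nonempty open set $\Omega\subset\mathbb R^d$. For every equivalent uniformly convex and uniformly smooth norm on $E$, both conclusions of Theorem 3.2 hold.*

**Proof.** Part (i) follows from Example 4.3 and Theorem 3.4.

For (ii), Rademacher systems on disjoint intervals span a copy of $\ell_p(\ell_2)$ in $L_p$. Intersecting each copy of $\ell_2$ with a closed subspace of finite codimension shows that every such subspace of $L_p$ also contains $\ell_p(\ell_2)$. For a bounded interval $I$, the map $\psi\mapsto\psi^{(m)}$ is an isomorphism of $W^{m,p}_0(I)$ onto such a subspace. For a suitable $I$, multiplication by a fixed bump function of the other variables embeds $W_0^{m,p}(I)$ in $W^{m,p}(\Omega)$. Theorems 4.4 and 3.2 now apply. □

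**Remark 4.6** The characterizations concern (1.2) with arbitrary continuous $g$. We do not claim that they remain valid when only $g=0$ is allowed, or that (1.3) is necessary for the mere existence of one solution. The negative results do not conflict with Theorem 1.1, which concerns a single unforced run as $n\to\infty$.
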